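# Arbitrary sequential tests yield an optimal black-box e-process for i.i.d. data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ram and Ramdas recently showed that asymptotically optimal sequential tests can be aggregated into an asymptotically log-optimal e-process. We determine how much evidence can be extracted from tests that need not be optimal in any sense. The data are i.i.d., the sample space and the null are arbitrary, and the input is any countable family of tests, possibly one test of a fixed level. We build a single e-process, the *shuffled WAIT* process, by restarting the tests and averaging over all orderings of the data. Under every alternative $Q$, its growth rate equals the Kullback–Leibler divergence from $Q$ to the set of sub-probability laws under which the tests keep their levels. No black-box conversion, meaning one that learns about the problem only by running the tests on observed values, grows faster at any $Q$. As an application, we find the exact worst-case value of power. As $n\to\infty$ and $\alpha\to0$, a level-$\alpha$ test that rejects by time $n$ with probability $\beta$ guarantees the growth rate $(\min\{1,\log\frac1{1-\beta}\}+o(1))\log(1/\alpha)/n$, and no more.

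## 1 Introduction

A sequential test reports one decision at one level. An e-process reports evidence that can be read at any time and thresholded at any level. Ram and Ramdas [2026a] showed how to pass from the first to the second. Given tests $\tau_j$ of levels $\alpha_j\downarrow0$, they form a weighted aggregate of indicators of stopping times (WAIT),
$$M_t=\sum_j w_j\mathbf 1_{\{\tau_j\le t\}}.$$
If $\tau_j/\log(1/\alpha_j)\to1/I$ almost surely under an alternative, then suitable levels and weights make $M_t$ grow at rate $I$. Optimal tests thus give a log-optimal e-process.

Most tests are not optimal at the true alternative. A test may be tuned to the wrong effect size, may be available at only one level, or may fail to stop most of the time. We therefore ask the general question: *given arbitrary tests, what is the fastest e-process that can be built from them?*

We answer it for i.i.d. data. For a family $\mathcal T$ of tests, let $\mathcal C_{\mathcal T}$ be the set of sub-probability measures under which every test keeps its level, and put
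$$I_{\mathcal T}(Q)=\inf_{R\in\mathcal C_{\mathcal T}}\mathrm{KL}(Q\|R).$$
We construct one e-process $E$, using neither the null nor the alternative, such that for every $Q$, almost surely,
$$\frac1t\log E_t\longrightarrow I_{\mathcal T}(Q).$$
We also prove that no black-box conversion does better at any $Q$.

The construction runs the tests back to back and averages the result over all orderings of the sample. Observations that fail to trigger a rejection in one order can trigger many in another. The averaging therefore changes the exponent, and the gain can be an arbitrarily large factor. It can also turn a poor test into an optimal one. For Bernoulli data, a single sequential probability ratio test (SPRT) of fixed level yields an e-process that is exactly log-optimal on a whole interval of alternatives, including some at which the test may never stop.

### Related work

Sequential testing goes back to Wald [1945]. Its link with betting comes from Ville [1939], and the growth criterion from Kelly [1956]; see Ramdas and Wang [2025]. For composite nulls, the log-optimal e-variable is given by a reverse information projection [Grünwald et al., 2024], which in general is a sub-probability measure [Larsson et al., 2025]. Ram and Ramdas [2026b] identified the largest growth rate $d_\star(Q,\mathcal P)$ of any e-process for an i.i.d. null $\mathcal P$. Degenne and Serré [2026] study $d_\star$ further, using closures of the null that contain sub-probability measures. These quantities are defined by the null. Ours is defined by the tests, and the main task is to attain it without access to the null.

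The closest work is that of Ram and Ramdas [2026a] and Ramdas [2026]. The latter characterizes the rate profiles that one e-process can attain, and shows that a profile is attainable exactly when some tests have the matching expected sample sizes. Both Ramdas [2026] and Agrawal et al. [2025] restart a test on fresh data, which certifies the rate $\log(1/\alpha)/\mathbb E_Q[\tau]$. That rate is a lower bound on $I_{\mathcal T}(Q)$, and it can be zero when $I_{\mathcal T}(Q)$ is optimal.

Averaging over orderings is a form of Rao–Blackwellization, which never lowers expected log evidence [de Roos et al., 2025]. For tests based on one observation, our averages reduce to elementary symmetric polynomials, which Ming et al. [2026] use to merge e-values. Harchaoui et al. [2024] study related permutation averages in entropic optimal transport. Our proof borrows from the cavity method the idea of comparing systems of nearby sizes [Aizenman et al., 2003], and combines it with the decomposition of Hoeffding [1948]. Section 5 uses a sharp inequality of Fu et al. [2026].

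### Contributions

All results assume i.i.d. data and a countable family of tests.

1. We find the exact growth rate of the shuffled WAIT process, simultaneously for all alternatives, and prove that it is the best possible among black-box conversions. The same holds for the expected sample size of its threshold tests as the level tends to zero.
2. We prove a finite-sample lower bound whose constants do not depend on the sample space, the null or the alternative.
3. We show that shuffled WAIT processes form a complete class: every e-process is matched or beaten in growth rate, at all alternatives, by one of them.
4. We find the sharp worst-case growth rate guaranteed by a test of given level and power, in the limit of small level and long horizon. The full rate is guaranteed exactly when the power is at least $1-1/e$.

Section 2 defines the process and Section 3 states the main theorems. Section 4 evaluates the rate, and Section 5 treats weak guarantees on the input tests. Proofs omitted from the main text are in the appendices.

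## 2 Problem setup and shuffled WAIT aggregation

Let $(\mathsf X,\mathcal B)$ be a measurable space, and let $X_1,X_2,\dots$ be the coordinates of $\mathsf X^{\mathbb N}$, with their natural filtration. The null $\mathcal P$ is a nonempty set of probability measures on $\mathsf X$. We use the same letter for a law and for its infinite product. An *e-process* is an adapted $[0,\infty]$-valued process $W$ such that $\mathbb E_P[W_\sigma]\le1$ for all $P\in\mathcal P$ and all finite stopping times $\sigma$. Its threshold test $T_\alpha(W)=\inf\{t:W_t\ge1/\alpha\}$ has level $\alpha$.

**Definition 2.1.** A *family of tests* is a sequence $\mathcal T=(\tau_j,\alpha_j)_{j\ge1}$, where $\alpha_j\in(0,1)$ and $\tau_j$ is a stopping time with values in $\mathbb N\cup\{\infty\}$ such that $\sup_{P\in\mathcal P}P(\tau_j<\infty)\le\alpha_j$. We write $b_j=\log(1/\alpha_j)$. A finite family is listed with repetitions.

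The tests need not be nested, and their levels need not tend to zero. We identify $\{\tau=t\}$ with a subset of $\mathsf X^t$. For a sub-probability measure $R$, set
$$\ell(\tau,R)=\sum_{t\ge1}R^{\otimes t}(\tau=t).$$
This is the rejection probability when each draw ends the experiment, without rejection, with probability $1-R(\mathsf X)$.

**Definition 2.2.** The *certified null* and the *certified rate* of $\mathcal T$ are
$$\mathcal C_{\mathcal T}=\{R:\ R(\mathsf X)\le1,\ \ \ell(\tau_j,R)\le\alpha_j\text{ for all }j\},\qquad I_{\mathcal T}(Q)=\inf_{R\in\mathcal C_{\mathcal T}}\mathrm{KL}(Q\|R).$$
Here $\mathrm{KL}(Q\|R)=-\mathbb E_Q[\log r(X_1)]\in[0,\infty]$, where $r$ is the density of the $Q$-absolutely continuous part of $R$.

Clearly $\mathcal P\subseteq\mathcal C_{\mathcal T}$. Since $rQ\le R$, it suffices to consider measures of the form $rQ$. Put $\Lambda_t=\prod_{i\le t}r(X_i)$, and call $r\ge0$ *feasible* if
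$$\mathbb E_Q[r]\le1\qquad\text{and}\qquad\mathbb E_Q[\Lambda_{\tau_j};\tau_j<\infty]\le\alpha_j\quad\text{for all }j.\tag{1}$$
Then $I_{\mathcal T}(Q)$ is the infimum of $-\mathbb E_Q[\log r]$ over feasible $r$. This is a convex problem in $\log r$, a function of one observation, and it does not involve $\mathcal P$.

We now define the process. Add the idle test $\tau_0\equiv1$, with $\alpha_0=1$. A *schedule* is a nonzero, finitely supported vector $m=(m_0,m_1,\dots)$ of nonnegative integers. To execute it, perform $m_0$ runs of $\tau_0$, then $m_1$ runs of $\tau_1$, and so on. Each run starts on the next unused observation once the previous run has rejected. Let $\sigma_m$ be the time at which the last run rejects. It is a test of level $\alpha^m=\prod_j\alpha_j^{m_j}$.

**Definition 2.3.** Let $\pi_{m,n}(x_1,\dots,x_n)$ be the fraction of the $n!$ orderings of $x_1,\dots,x_n$ on which $\sigma_m=n$. The *shuffled WAIT process* is
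$$E_t=\sum_m\frac{c_m}{\alpha^m}\sum_{n=1}^t\pi_{m,n}(X_1,\dots,X_n),\qquad c_m=\prod_{j:\,m_j>0}\frac{2^{-j-2}}{m_j(m_j+1)}.\tag{2}$$

Replacing $\pi_{m,n}$ by $\mathbf 1_{\{\sigma_m=n\}}$ would give an ordinary WAIT aggregate of the tests $\sigma_m$.

**Proposition 2.4.** *The process $E$ is a nondecreasing e-process for $\mathcal P$, and $E_t\ge1/8$ for $t\ge1$.*

Finally, we specify the competitors.

**Definition 2.5.** A *black-box rule* assigns an adapted $[0,\infty]$-valued process to every sample space and every family of tests on it, subject to two conditions.

1. The output is an e-process for every null under which the tests have their stated levels.
2. Suppose that $\mathsf X$ is a measurable subspace of $\mathsf X'$, and that a family on $\mathsf X'$ restricts to a given family on $\mathsf X$, with the same levels. Then the two outputs agree on sequences from $\mathsf X$.

The second condition holds for any procedure that is told only the levels and consults the tests only on lists of observed values, in any order and with any repetitions. This covers WAIT, restarts, averages over subsamples or bootstrap samples, and (2).

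## 3 The Shuffled Aggregation Theorem

We use the conventions $1/0=\infty$ and $1/\infty=0$.

**Theorem 3.1.** *Let $\mathcal T$ be any family of tests, and let $E$ be given by (2). For every probability measure $Q$ on $\mathsf X$,*
$$\boxed{\ \frac1t\log E_t\longrightarrow I_{\mathcal T}(Q)\quad Q\text{-almost surely.}\ }$$
*Moreover, $t^{-1}\mathbb E_Q[\log E_t]\to I_{\mathcal T}(Q)$, and*
$$\frac{\mathbb E_Q[T_\alpha(E)]}{\log(1/\alpha)}\longrightarrow\frac1{I_{\mathcal T}(Q)}\qquad\text{as }\alpha\downarrow0.$$

None of these limits can be improved by a black-box rule, even one tailored to $Q$.

**Theorem 3.2.** *Let $W$ be the output of any black-box rule on $\mathcal T$. For every $Q$, every $t\ge1$ and every $\alpha\in(0,1)$,*
$$\limsup_{s\to\infty}\frac{\log W_s}s\le I_{\mathcal T}(Q)\ \ Q\text{-a.s.},\qquad\mathbb E_Q[\log W_t]\le t\,I_{\mathcal T}(Q),\qquad\mathbb E_Q[T_\alpha(W)]\ge\frac{\log(1/\alpha)}{I_{\mathcal T}(Q)}.$$

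A level-$\alpha$ test $\sigma$ is the threshold test of $\mathbf 1_{\{\sigma\le t\}}/\alpha$. The last bound therefore applies to every black-box method of lowering the level of a test.

The substantial direction is achievability, which we derive from a finite-sample bound. Let $I_{J,L}(Q)$ be the certified rate of the first $J$ tests when all rejections after time $L$ are cancelled.

**Theorem 3.3.** *Fix integers $J,L\ge1$ and $\delta\in(0,1)$. Put*
$$\underline\alpha=\min_{1\le j\le J}\alpha_j,\qquad D=\log\frac L{\delta\underline\alpha},\qquad K=\frac{3L^2De^{LD/2}}{\underline\alpha}+(J+1)(J+5).$$
*For every $Q$ and every $t\ge1$,*
$$\mathbb E_Q[\log E_t]\ge t\big(I_{J,L}(Q)+\log(1-\delta)\big)-K\sqrt t.$$
*For every $x>0$, with $Q$-probability at least $1-e^{-x}$,*
$$\log E_t\ge t\big(I_{J,L}(Q)+\log(1-\delta)\big)-K\sqrt t-D\sqrt{tx/2}.$$

**Lemma 3.4.** *As $k\to\infty$, $I_{k,k}(Q)\uparrow I_{\mathcal T}(Q)$. If $I_{\mathcal T}(Q)<\infty$, the infimum defining it is attained.*

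The idea behind Theorem 3.3 is to read a member of the certified null off the evidence itself. We consider how much a new observation $x$ raises the log evidence on average, and call this amount $-\log r(x)$. A symmetric function of many observations with moderate variance has almost no interaction among any few of them. So $t$ new observations multiply the evidence by about $1/\Lambda_t$. On the other hand, those observations could have been spent on one more run of any test. Comparing the two gives the constraints (1), up to a small error. The average gain per observation is then at least the certified rate, up to the same error.

Evaluating (2) exactly is expensive, but the rate does not require this.

**Proposition 3.5.** *There is a black-box rule with almost sure growth rate $I_{\mathcal T}(Q)$ at every $Q$ that, by time $t$, makes $t^{1+o(1)}$ calls to the tests, each on $O(\log\log t)$ observations.*

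## 4 Rates and Examples

We begin with bounds that use only the laws of the stopping times.

**Proposition 4.1.** *For every $Q$,*
$$\sup_j\frac{b_j}{\mathbb E_Q[\tau_j]}\le I_{\mathcal T}(Q)\le\inf\big\{s\ge0:\ \mathbb E_Q[e^{-s\tau_j};\tau_j<\infty]\le\alpha_j\text{ for all }j\big\}.$$
*Also, $I_{\mathcal T}(Q)>0$ if and only if $Q(\tau_j<\infty)>\alpha_j$ for some $j$.*

Let $d_\star(Q,\mathcal P)$ be the supremum of $\limsup_t t^{-1}\mathbb E_Q[\log W_t]$ over all e-processes $W$ for $\mathcal P$. It is at most $\mathrm{KL}_{\inf}(Q,\mathcal P)=\inf_{P\in\mathcal P}\mathrm{KL}(Q\|P)$ [Ram and Ramdas, 2026b]. Theorem 3.1 gives
$$I_{\mathcal T}(Q)\le d_\star(Q,\mathcal P)\le\mathrm{KL}_{\inf}(Q,\mathcal P).\tag{3}$$
We call an e-process *log-optimal at $Q$* if it attains $d_\star(Q,\mathcal P)$. Our theorems give a necessary and sufficient condition for the conclusion of Ram and Ramdas [2026a] in the i.i.d. setting.

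**Corollary 4.2.** *Some black-box rule turns $\mathcal T$ into an e-process that is log-optimal at $Q$ if and only if $I_{\mathcal T}(Q)=d_\star(Q,\mathcal P)$. The process (2) is log-optimal at all such $Q$ simultaneously. If every $R\in\mathcal C_{\mathcal T}$ satisfies $R\le P$ for some $P\in\mathcal P$, then equality holds throughout (3) for every $Q$.*

In the examples, $\mathrm{kl}$ denotes the divergence between Bernoulli laws.

**Example 4.3 (one SPRT).** Let the null be $\mathrm{Bernoulli}(p)$ with $0<p<1/2$, and put $\theta=p/(1-p)$. Fix $k\ge1$, and let $\tau$ be the first time at which ones outnumber zeros by $k$. This is the one-sided SPRT designed for $\mathrm{Bernoulli}(1-p)$, and its level is $\theta^k$. We claim that for this single test,
$$I_{\mathcal T}(\mathrm{Bernoulli}(q))=\mathrm{kl}(q,p)\qquad\text{for all }q\in[p,1-p].$$

Let $R\in\mathcal C_{\mathcal T}$ have masses $R_1$ and $R_0$. Let $F$ be the probability that the killed walk ever rises one step above its start. Then $F=R_1+R_0F^2$ and $\ell(\tau,R)=F^k$, so $F\le\theta$. The convex function $z\mapsto R_1+R_0z^2-z$ vanishes at $F$ and is nonpositive at $1$. It is therefore nonpositive at $\theta$, which gives $R_1/\theta+R_0\theta\le1$.

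The vector $(q/p,(1-q)/(1-p))$ is a convex combination of $(1,1)$ and $(1/\theta,\theta)$. Hence, by Jensen's inequality,
$$\mathrm{kl}(q,p)-\mathrm{KL}(Q\|R)\le\log\Big(\frac qpR_1+\frac{1-q}{1-p}R_0\Big)\le0.$$
Together with (3), this proves the claim.

For comparison, the restart rate $\log(1/\alpha)/\mathbb E_Q[\tau]$ is $(2q-1)^+\log(1/\theta)$. No WAIT aggregate of these SPRTs over all $k$ beats that rate, since it is at most $\theta^{-h}$ when the running maximum of the walk is $h$. This rate is below $\mathrm{kl}(q,p)$ throughout $(p,1-p)$, and it is zero for $q\le1/2$.

**Example 4.4 (one collision test).** Let $\mathsf X=[0,1]$, let $N\ge2$ be an integer, and let $\mathcal P=\{P:P(X_1=X_2)\le1/N\}$. Take $\tau=2$ if $X_1=X_2$ and $\tau=\infty$ otherwise, with level $1/N$. If $R\in\mathcal C_{\mathcal T}$, adding the missing mass as a multiple of Lebesgue measure gives a member of $\mathcal P$. By Corollary 4.2, the process (2) is log-optimal at every $Q$.

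Let $Q$ be uniform on $k<N$ points, and let $R_x$ be the masses of $R$ at these points. Then
$$\mathrm{KL}(Q\|R)\ge-\tfrac12\log\Big(k\sum_xR_x^2\Big)\ge\tfrac12\log(N/k),$$
with equality for $R_x=(kN)^{-1/2}$. For $N=2k$ the certified rate is thus $\frac12\log2$. An e-process that sees only the outcomes on consecutive disjoint pairs has rate at most $\frac12\mathrm{kl}(1/k,1/N)\le\frac1{2k}\log2$. Shuffling gains a factor of at least $k$.

Passing from an e-process to its tests and back never loses growth.

**Corollary 4.5.** *Let $W$ be any e-process for $\mathcal P$, and let $\mathcal T$ consist of its threshold tests at the levels $e^{-j}$, $j\ge1$. For every $Q$, almost surely,*
$$\limsup_{t\to\infty}\frac{\log W_t}t\le I_{\mathcal T}(Q)=\lim_{t\to\infty}\frac{\log E_t}t.$$

So the profiles of almost sure growth that one e-process can guarantee are exactly those bounded above by $I_{\mathcal T}$ for some family $\mathcal T$. This complements the description through countably many block e-variables in Ramdas [2026].

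## 5 Weaker Notions of Optimality

Ram and Ramdas [2026a] distinguish tests that have rate $I$ almost surely, in probability, in $L^1$ and in expectation. They show that the last notion does not suffice for WAIT on a general filtered space. For i.i.d. data, each of the four suffices for (2), without nestedness.

**Corollary 5.1.** *Let $I\in(0,\infty)$ and $\alpha_j\to0$. Then $I_{\mathcal T}(Q)\ge I$ under either of the following conditions.*

1. *$\liminf_j\mathbb E_Q[\tau_j]/b_j\le1/I$.*
2. *$\limsup_jQ\big(\tau_j\le(1+\varepsilon)b_j/I\big)>0$ for every $\varepsilon>0$.*

The first case can also be obtained by restarts alone, as in Ramdas [2026]. The second is a strong converse in the spirit of Ram and Ramdas [2026b].

Corollary 5.1 fixes the model and lets the level vary. We now ask what one test guarantees uniformly over all models. Suppose that a level-$\alpha$ test rejects by time $n$ with probability $\beta$. Betting on its outcomes in disjoint blocks of length $n$ gives the rate $\mathrm{kl}(\beta,\alpha)/n$, which is about $\beta\log(1/\alpha)/n$ for small $\alpha$. The true guarantee is larger.

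**Theorem 5.2.** *Fix $\beta\in(0,1)$. Let $v(n,\alpha,\beta)$ be the infimum of the certified rate at $Q$ of a single test $\tau$, over all sample spaces, nulls, level-$\alpha$ tests $\tau$, and laws $Q$ with $Q(\tau\le n)\ge\beta$. As $n\to\infty$ and $\alpha\to0$, at any relative speed,*
$$\boxed{\ \frac{n\,v(n,\alpha,\beta)}{\log(1/\alpha)}\longrightarrow\min\Big\{1,\ \log\frac1{1-\beta}\Big\}.\ }$$
*The limit is the same if the certified rate is replaced by $d_\star(Q,\mathcal P)$ or by $\mathrm{KL}_{\inf}(Q,\mathcal P)$.*

In this limit, a test with power $1-1/e\approx0.632$ at time $n$ guarantees as much growth as a test that rejects by time $n$ with certainty. Below that power, some tests guarantee strictly less. The last sentence of the theorem shows that knowing the null does not help in the worst case.

## 6 Conclusion

For i.i.d. data, every countable family of sequential tests has a best black-box growth rate. It is a divergence to a set determined by the tests, and one explicit e-process attains it at all alternatives. Optimality of the input tests is sufficient for log-optimality of the output, but it is far from necessary.

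Three limitations remain. The constant in Theorem 3.3 is at least exponential in the truncation length, and we do not know the sharp second-order term. A statistician who knows the null can do better at alternatives where $I_{\mathcal T}(Q)<d_\star(Q,\mathcal P)$. Finally, shuffling relies on i.i.d. sampling, and we leave open the best conversion for dependent or adaptively sampled data.

## References

- S. Agrawal, A. Ram and A. Ramdas (2025). On stopping times of power-one sequential tests: tight lower and upper bounds. arXiv:2504.19952.
- M. Aizenman, R. Sims and S. L. Starr (2003). Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Physical Review B* 68.
- R. Degenne and G. Serré (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
- D. de Roos, B. Chugg, P. Grünwald and A. Ramdas (2025). Rao-Blackwellized e-variables. arXiv:2512.16759.
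- B. Efron and C. Stein (1981). The jackknife estimate of variance. *Annals of Statistics* 9.
- W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang and Z. Zhou (2026). Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980.
- P. Grünwald, R. de Heide and W. Koolen (2024). Safe testing. *Journal of the Royal Statistical Society B* 86.
- Z. Harchaoui, L. Liu and S. Pal (2024). Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli* 30.
- W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.
- J. L. Kelly (1956). A new interpretation of information rate. *Bell System Technical Journal* 35.
- M. Larsson, A. Ramdas and J. Ruf (2025). The numeraire e-variable and reverse information projection. *Annals of Statistics* 53.
- C. McDiarmid (1989). On the method of bounded differences. *Surveys in Combinatorics*.
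- J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.
- A. Ram and A. Ramdas (2026a). Optimal sequential tests yield log-optimal e-processes. arXiv:2605.12720.
- A. Ram and A. Ramdas (2026b). The optimal betting wealth growth rate. arXiv:2604.25280.
- A. Ramdas (2026). A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752.
- A. Ramdas and R. Wang (2025). Hypothesis testing with e-values. arXiv:2410.23614.
- J. Ville (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.
- N. Vlassis and P. S. Thomas (2026). An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415.
- A. Wald (1945). Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics* 16.

## A Omitted Proofs for Validity and the Converse

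An *array* is a sequence $F=(F_n)_{n\ge0}$ of symmetric measurable functions $F_n:\mathsf X^n\to[0,\infty)$, where $F_0$ is a constant. Let $\operatorname{Sym}$ denote the average over permutations of the arguments. Define a product of arrays by
$$(F\star G)_n(x)=\sum_{s=0}^n\operatorname{Sym}(F_s\otimes G_{n-s})(x)=\sum_{s=0}^n\binom ns^{-1}\sum_{|A|=s}F_s(x_A)\,G_{n-s}(x_{A^c}).\tag{4}$$
This product is commutative, distributive and monotone. It is associative because $\operatorname{Sym}(\operatorname{Sym}f\otimes g)=\operatorname{Sym}(f\otimes g)$. Its unit equals $1$ at $n=0$ and vanishes elsewhere.

For a finite measure $R$, put $R[F]=\sum_n\int F_n\,dR^{\otimes n}$. Tonelli's theorem gives $R[F\star G]=R[F]\,R[G]$.

For $j\ge0$, let $H_j$ be the array with components $H_{j,n}=\alpha_j^{-1}\operatorname{Sym}\mathbf 1_{\{\tau_j=n\}}$. Then $R[H_0]=R(\mathsf X)$, and $R[H_j]=\ell(\tau_j,R)/\alpha_j$ for $j\ge1$. Write $H^m$ for the product of the powers $H_j^{\star m_j}$. Expanding over the lengths of the runs gives
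$$(H^m)_n=\pi_{m,n}/\alpha^m.\tag{5}$$

**Proof of Proposition 2.4.** The process is adapted and nondecreasing. The weights satisfy
$$\sum_mc_m=\prod_{j\ge0}(1+2^{-j-2})-1\le e^{1/2}-1<1.$$
For $P\in\mathcal P$, equation (5) gives
$$\mathbb E_P\Big[\sup_tE_t\Big]=\sum_mc_m\prod_jP[H_j]^{m_j}\le1.$$
The schedule with one idle run contributes $1/8$ to $E_1$. ∎

We record two standard change-of-measure bounds.

**Lemma A.1.** *Let $r\ge0$ satisfy $\mathbb E_Q[r]\le1$ and $\kappa:=-\mathbb E_Q[\log r]<\infty$. Let $\sigma$ be a stopping time with $\mathbb E_Q[\Lambda_\sigma;\sigma<\infty]\le e^{-b}$, where $b>0$. Then:*

1. *$\mathbb E_Q[\sigma]\ge b/\kappa$.*
2. *$Q(\sigma\le n)\le Q(-\log\Lambda_n>b-c)+e^{-c}$ for all $n\ge1$ and $c>0$.*

*Proof.* The function $\log r$ is integrable. If $\mathbb E_Q[\sigma]<\infty$, then Jensen's inequality and Wald's identity give $-b\ge\mathbb E_Q[\log\Lambda_\sigma]=-\kappa\,\mathbb E_Q[\sigma]$. This proves the first claim.

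Since $\Lambda$ is a $Q$-supermartingale, $\mathbb E_Q[\Lambda_n;\sigma\le n]\le e^{-b}$. Markov's inequality gives $Q(\sigma\le n,\ \Lambda_n\ge e^{c-b})\le e^{-c}$, which proves the second. ∎

**Proof of Theorem 3.2.** We may assume $I_{\mathcal T}(Q)<\infty$. Take a feasible $r$ with $\kappa=-\mathbb E_Q[\log r]<\infty$.

Add a point $\partial$ to form $\mathsf X'=\mathsf X\cup\{\partial\}$. Extend each test by declaring that it never rejects at or after the first $\partial$. Let
$$P'=rQ+(1-\mathbb E_Q[r])\,\delta_\partial.$$
Under $P'$, the $j$th extended test rejects with probability $\ell(\tau_j,rQ)\le\alpha_j$. So the output $W'$ of the rule on $\mathsf X'$ is an e-process for $P'$, and it agrees with $W$ until $\partial$ appears. Restricting to paths with no $\partial$ up to the relevant time gives
$$\mathbb E_Q[W_t\Lambda_t]\le1,\qquad\mathbb E_Q[\Lambda_\sigma;\sigma<\infty]\le\alpha\quad\text{for }\sigma=T_\alpha(W).$$

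By Markov's inequality and Borel–Cantelli, almost surely $W_t\Lambda_t\le t^2$ for all large $t$. The strong law then gives $\limsup_t t^{-1}\log W_t\le\kappa$. Jensen's inequality gives $\mathbb E_Q[\log W_t]\le t\kappa$. Lemma A.1 gives $\mathbb E_Q[\sigma]\ge\log(1/\alpha)/\kappa$. Now let $\kappa$ tend to $I_{\mathcal T}(Q)$ along a sequence. ∎

## B Omitted Proofs for the Aggregation Theorem

In this appendix, unmarked expectations are under $Q$.

**Proof of Theorem 3.3.**

*Step 1: a smoothed aggregate.* Let $H_j^{\le L}$ be $H_j$ with its components beyond $L$ set to zero. The array $H_0^{\star t}$ equals $1$ on $\mathsf X^t$ and vanishes elsewhere. Define
$$G_0=H_0,\qquad G_j=(1-\delta)H_j^{\le L}+\frac\delta L\sum_{t=1}^LH_0^{\star t}\quad(1\le j\le J),\qquad S=\sum_{m\in\mathbb N_0^{J+1}}G^m.$$
For $j\ge1$ and $1\le t\le L$, we have $\delta/L\le G_{j,t}\le1/\underline\alpha$. All other components of these $G_j$ vanish. At most $(n+1)^{J+1}$ vectors $m$ contribute to $S_n$, and the term $G_0^{\star n}$ shows that $S_n\ge1$. We need three properties of $S$.

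(a) *$S\ge G_j\star S$ for $0\le j\le J$.* Indeed, $G_j\star S$ is the sum of the terms $G^m$ with $m_j\ge1$.

(b) *Changing one argument changes $\log S_n$ by at most $D$.* By (4), $S_n(x)$ is a combination, with fixed nonnegative coefficients, of products of factors $G_{j,|A|}(x_A)$ over partitions of $\{1,\dots,n\}$. Each argument enters exactly one factor of each product. That factor changes by a ratio of at most $L/(\delta\underline\alpha)=e^D$.

(c) *For $n\ge1$, with the maximum taken over schedules supported on $\{0,\dots,J\}$,*
$$\log S_n\le\log\max_m\,c_m(H^m)_n+(J+1)(J+5)\sqrt n.\tag{6}$$
To see this, note that each $G_j$ is at most a convex combination of $H_j$ and powers of $H_0$. Each $G^m$ is therefore at most a convex combination of arrays $H^{m'}$ with $m'$ supported on $\{0,\dots,J\}$. Hence
$$S_n\le(n+1)^{J+1}\max_{m'}(H^{m'})_n.$$
If $(H^{m'})_n>0$, then all entries of $m'$ are at most $n$, so $c_{m'}\ge(2^{J+2}(n+1)^2)^{-(J+1)}$. Inequality (6) follows from $\log2\le\sqrt n$ and $\log(n+1)\le\sqrt n$.

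*Step 2: a few observations act almost additively.* Put $Y_n=\log S_n(X_1,\dots,X_n)$ and $y_n=\mathbb E[Y_n]\ge0$. Fix $n\ge L$. Let
$$u(x)=\mathbb E[Y_n\mid X_1=x]-y_n.$$
Then $\mathbb E[u]=0$, and $|u|\le D$ by (b). For $1\le t\le L$, define $\xi_t$ by
$$\mathbb E[Y_n\mid X_1,\dots,X_t]=y_n+\sum_{i=1}^tu(X_i)+\xi_t.\tag{7}$$
In particular, $\xi_1=0$.

The Hoeffding decomposition writes $Y_n-y_n$ as a sum of orthogonal terms indexed by the nonempty sets $A\subseteq\{1,\dots,n\}$. Conditioning on $X_1,\dots,X_t$ keeps exactly the terms with $A\subseteq\{1,\dots,t\}$. By symmetry, the second moment of a term depends only on $s=|A|$; call it $\nu_s$. Then
$$\operatorname{Var}(Y_n)=\sum_{s=1}^n\binom ns\nu_s,\qquad\mathbb E[\xi_t^2]=\sum_{s=2}^t\binom ts\nu_s.$$
For $s\ge2$ we have $\binom ts/\binom ns\le(t/n)^2$. By (b) and the inequality of Efron and Stein [1981], $\operatorname{Var}(Y_n)\le nD^2$. Therefore
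$$\|\xi_t\|_2\le tD/\sqrt n.\tag{8}$$

*Step 3: an almost feasible density.* Evaluate (a) at $X_1,\dots,X_n$, divide by $S_n$, and take expectations. In (4), all sets $A$ of the same size contribute equally. So for each $0\le j\le J$,
$$1\ge\sum_{t=1}^L\mathbb E\Big[G_{j,t}(X_1,\dots,X_t)\,\frac{S_{n-t}(X_{t+1},\dots,X_n)}{S_n(X_1,\dots,X_n)}\Big].$$
By conditional Jensen and (7), the conditional expectation of the ratio given $X_1,\dots,X_t$ is at least
$$\exp\Big(y_{n-t}-y_n-\sum_{i\le t}u(X_i)-\xi_t\Big).$$
Now set
$$s_n=\max_{1\le t\le L}\frac{y_n-y_{n-t}}t,\qquad r=e^{-s_n-u},$$
and let $\Lambda_t=\prod_{i\le t}r(X_i)$ as before. Since $y_{n-t}-y_n\ge-ts_n$, we obtain
$$\sum_{t=1}^L\mathbb E\big[G_{j,t}\,\Lambda_t\,e^{-\xi_t}\big]\le1\qquad(0\le j\le J).\tag{9}$$

For $j=0$, this says that $\mathbb E[r]\le1$. Jensen's inequality then gives $s_n\ge0$. Hence $r\le e^D$ and $\mathbb E[r^2]\le e^D$, so that $\|\Lambda_t\|_2\le e^{tD/2}$.

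For $j\ge1$, use $1\le e^{-\xi_t}+|\xi_t|$, together with (8), (9) and Cauchy–Schwarz:
$$(rQ)[G_j]\le1+\frac1{\underline\alpha}\sum_{t=1}^Le^{tD/2}\frac{tD}{\sqrt n}\le1+\frac{K_0}{\sqrt n},\qquad K_0:=\frac{L^2De^{LD/2}}{\underline\alpha}.$$

Let $\lambda=(1-\delta)/(1+K_0/\sqrt n)$, which is less than $1$, and let $R=\lambda rQ$. Every run uses at least one observation, and $G_j\ge(1-\delta)H_j^{\le L}$. Thus
$$R[H_j^{\le L}]\le\lambda\,(rQ)[H_j^{\le L}]\le1\qquad(1\le j\le J).$$
Also $R(\mathsf X)\le1$. So $R$ belongs to the certified null of the truncated family, and
$$I_{J,L}(Q)\le\mathrm{KL}(Q\|R)=s_n-\log\lambda.$$
Writing $\gamma=I_{J,L}(Q)+\log(1-\delta)$, we conclude that
$$s_n\ge\gamma-K_0/\sqrt n\qquad(n\ge L).\tag{10}$$

*Step 4: summing the increments.* The measure $\underline\alpha Q$ belongs to the certified null of the truncated family, so $\gamma\le\log(1/\underline\alpha)\le D$. We claim that for all $n\ge0$,
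$$y_n\ge n\gamma-LD-K_0\sum_{i=1}^ni^{-1/2}.$$
For $n<L$, this follows from $y_n\ge0$. For $n\ge L$, take $t$ attaining the maximum in $s_n$. By (10),
$$y_n\ge y_{n-t}+t\gamma-K_0\sum_{i=n-t+1}^ni^{-1/2},$$
and the claim follows by induction. Since $LD\le K_0$, we get
$$y_n\ge n\gamma-3K_0\sqrt n\qquad(n\ge1).\tag{11}$$

By (2) and (5), $E_n\ge\max_mc_m(H^m)_n$. So (6) and (11) prove the bound in expectation. By (b) and the bounded-differences inequality [McDiarmid, 1989],
$$Q\big(Y_n<y_n-D\sqrt{nx/2}\big)\le e^{-x}.$$
Together with (6) and (11), this proves the bound in probability. ∎

**Proof of Lemma 3.4.** The constraints tighten as $k$ grows, so $I_{k,k}(Q)$ increases to some $\gamma\le I_{\mathcal T}(Q)$. Suppose that $\gamma<\infty$. It suffices to find a feasible $r$ with $-\mathbb E[\log r]\le\gamma$.

Choose $r_k$ feasible for the $k$th truncated family, with $-\mathbb E[\log r_k]\le\gamma+1/k$. The functions $f_k=\sqrt{r_k}$ lie in the unit ball of $L^2(Q)$. Along a subsequence, they converge weakly to some $f\ge0$.

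For each $t$, the tensor powers $f_k^{\otimes t}$ converge weakly to $f^{\otimes t}$ in $L^2(Q^{\otimes t})$. Indeed, they are bounded, and they converge against product functions, whose span is dense. The functional $g\mapsto\int H_{j,t}\,g^2\,dQ^{\otimes t}$ is convex and continuous, hence weakly lower semicontinuous. Therefore, for all $j\ge0$ and $L\ge1$,
$$(f^2Q)[H_j^{\le L}]\le\liminf_k\,(r_kQ)[H_j^{\le L}]\le1.$$
Letting $L\to\infty$ shows that $r=f^2$ is feasible.

For $M\ge1$, let $w_M$ be $1/f$ clipped to $[1/M,M]$. Since $-\log f_k\ge1+\log w_M-w_Mf_k$, weak convergence gives
$$\gamma/2\ge\mathbb E[1+\log w_M-w_Mf].$$
The integrand equals $\max_{1/M\le w\le M}(1+\log w-wf)$. As $M$ grows, it increases from $1-f$ to $-\log f$. Monotone convergence gives $-\mathbb E[\log r]\le\gamma$. ∎

**Proof of Theorem 3.1.** The process (2) is the output of a black-box rule. Theorem 3.2 therefore gives the upper bounds on growth and the lower bound on $\mathbb E[T_\alpha(E)]$. If $I_{\mathcal T}(Q)=0$, the remaining bounds follow from $E_t\ge1/8$.

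Otherwise, fix $0<\gamma<I_{\mathcal T}(Q)$. By Lemma 3.4, there are $J$, $L$, $\delta$ and $\eta>0$ with
$$I_{J,L}(Q)+\log(1-\delta)\ge\gamma+2\eta.$$
For $t\ge t_0:=(K/\eta)^2$, Theorem 3.3 gives $\mathbb E[\log E_t]\ge\gamma t$ and
$$Q(\log E_t<\gamma t)\le\exp(-2\eta^2t/D^2).$$
By Borel–Cantelli, $\liminf_tt^{-1}\log E_t\ge\gamma$ almost surely. Summing the tail probabilities also gives
$$\mathbb E[T_\alpha(E)]\le\frac{\log(1/\alpha)}\gamma+t_0+1+\sum_{t\ge1}e^{-2\eta^2t/D^2}.$$
Let $\gamma\uparrow I_{\mathcal T}(Q)$ along a sequence. ∎

**Proof of Proposition 3.5.** Let $B_n=\sum_mc_m(H^m)_n$, where the sum is over schedules supported on $\{0\}\cup\{1\le j\le n:\alpha_j\ge e^{-n}\}$. Its null expectation is at most $1$, and
$$\frac1{4n(n+1)}\le B_n\le e^{n^2}.$$
For fixed $J$ and large $n$, the index set contains $\{0,\dots,J\}$. So (6), (11) and Lemma 3.4 give $\liminf_nn^{-1}\mathbb E[\log B_n]\ge I_{\mathcal T}(Q)$.

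Split the data into consecutive blocks of sizes $n_k=\lceil\log\log(k+2)\rceil$, ending at times $t_k$. Let $\Pi_k$ be the product, over $i\le k$, of $B_{n_i}$ evaluated on block $i$. Define
$$W_t=\sum_{k:\,t_k\le t}\frac{\Pi_k}{k(k+1)}.$$
This process is nondecreasing, and its supremum has null expectation at most $1$. It is therefore the output of a black-box rule.

The logarithms of the factors are independent, with variances $O(n_k^4)$, and $t_k\ge k$. Kolmogorov's strong law gives $\liminf_kt_k^{-1}\log\Pi_k\ge I_{\mathcal T}(Q)$ almost surely. Since $t_{k+1}/t_k\to1$, the same lower bound holds for the growth of $W$. Theorem 3.2 gives the matching upper bound.

Block $k$ requires running at most $n_k$ tests on each ordered sublist of its observations. This is $n_k^{O(n_k)}=k^{o(1)}$ calls. ∎

## C Omitted Proofs for Rates and Optimality Implications

**Proof of Proposition 4.1.** The lower bound is Lemma A.1(1), applied to each feasible $r$. The upper bound comes from constant densities $r=e^{-s}$.

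If $Q(\tau_j<\infty)\le\alpha_j$ for all $j$, then $r=1$ is feasible and the rate is zero. Conversely, suppose that the rate is zero. Lemma 3.4 gives a feasible $r$ with $\mathbb E_Q[\log r]=0$. Since $\mathbb E_Q[r]\le1$, this forces $r=1$ almost surely, and (1) gives $Q(\tau_j<\infty)\le\alpha_j$ for all $j$. ∎

**Proof of Corollary 4.2.** The first two claims follow from Theorems 3.1 and 3.2 and (3). For the last, $R\le P$ implies $\mathrm{KL}(Q\|P)\le\mathrm{KL}(Q\|R)$. Hence $\mathrm{KL}_{\inf}(Q,\mathcal P)\le I_{\mathcal T}(Q)$. ∎

**Proof of Corollary 4.5.** The equality is Theorem 3.1. For the inequality, let $r$ be feasible with $\kappa=-\mathbb E_Q[\log r]<\infty$, and fix $\varepsilon>0$. By (1) and Markov's inequality,
$$Q\big(\tau_j<\infty,\ \Lambda_{\tau_j}>j^2e^{-j}\big)\le j^{-2}.$$
By the strong law, there is an almost surely finite $C$ such that $-\log\Lambda_t\le(\kappa+\varepsilon)t+C$ for all $t$.

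If $W_t\ge e^j$, then $\tau_j\le t$. So by Borel–Cantelli, almost surely, for all large $j$ and all $t$,
$$W_t\ge e^j\quad\Longrightarrow\quad j-2\log j\le(\kappa+\varepsilon)t+C.$$
Hence $\limsup_tt^{-1}\log W_t\le\kappa+\varepsilon$. Let $\varepsilon\downarrow0$ and let $\kappa$ tend to $I_{\mathcal T}(Q)$. ∎

**Proof of Corollary 5.1.** The first case follows from Proposition 4.1. In the second case, suppose that some feasible $r$ has $\kappa=-\mathbb E_Q[\log r]<I$. Choose $\varepsilon>0$ with $(1+\varepsilon)\kappa<I$, and put $n_j=\lfloor(1+\varepsilon)b_j/I\rfloor$. By the strong law,
$$-b_j^{-1}\log\Lambda_{n_j}\longrightarrow(1+\varepsilon)\kappa/I<1.$$
Lemma A.1(2) with $c=\sqrt{b_j}$ gives $Q(\tau_j\le n_j)\to0$, a contradiction. ∎

The last proof uses the following case of Theorem 1.1 of Fu et al. [2026], which builds on Vlassis and Thomas [2026]. *If $U_1,\dots,U_n$ are independent and nonnegative with means at most $1$, and $\Delta\ge1$, then*
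$$\Pr\Big(\sum_{i=1}^nU_i<n+\Delta\Big)\ge\Big(1-\frac1{n+\Delta}\Big)^n.\tag{12}$$

**Proof of Theorem 5.2.** Write $b=\log(1/\alpha)$ and $\kappa_0=\min\{1,\log\frac1{1-\beta}\}$. By (3), it suffices to bound $\mathrm{KL}_{\inf}$ from above in examples, and to bound the certified rate from below in general.

*Upper bound.* We give two examples with a simple null $P$.

First let $Q=\delta_1$ and $P=\mathrm{Bernoulli}(\alpha^{1/n})$. Reject at time $n$ if all observations so far equal $1$. The level is $\alpha$, the power is $1$, and $\mathrm{KL}(Q\|P)=b/n$.

Next let $\mathsf X=\{0,1,2\}$ and $q=1-(1-\beta)^{1/n}$. Take
$$Q=(1-q,\ q,\ 0),\qquad P=(1-q,\ q\alpha,\ q(1-\alpha)).$$
Reject at the first nonzero observation if it equals $1$, and never otherwise. The level is $\alpha$, and $Q(\tau\le n)=\beta$. Moreover, $\mathrm{KL}(Q\|P)=qb$, and $nq\to\log\frac1{1-\beta}$.

*Lower bound.* Suppose that the bound fails. Then there are $\kappa\in(0,\kappa_0)$ and a sequence of instances with $n,b\to\infty$, each having a feasible $r$ such that $Z=-\log r(X_1)$ has mean $\mu\le\kappa b/n$. Let $Z_i=-\log r(X_i)$ and $c=b^{3/4}$. Lemma A.1(2) gives
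$$Q\Big(\sum_{i\le n}Z_i>b-c\Big)\ge\beta-o(1).\tag{13}$$

We replace $Z$ by a nonnegative variable. Put $\psi(z)=e^{-z}-1+z\ge0$. Since $\mathbb E_Q[e^{-Z}]\le1$, we have $\mathbb E_Q[\psi(Z)]\le\mu$. Let $M=b^{1/3}$, which eventually exceeds $1$, and let $V=Z\mathbf 1_{\{Z\le M\}}$.

We have $\psi(z)\ge z^2/2$ for $z\le0$. For $z\ge0$, the inequality $e^{-z}\ge(2-z)/(2+z)$ gives $\psi(z)\ge z^2/(2+z)$. Hence
$$\mathbb E_Q[V^2]\le(M+2)\mu.$$
Next use $z\ge1-e^{-z}$, the bound $\mathbb E_Q[1-e^{-Z}]\ge0$, and $\psi(z)\ge M-1$ for $z>M$. These give
$$\mathbb E_Q[V]\ge\mathbb E_Q[1-e^{-Z};Z\le M]\ge-Q(Z>M)\ge-\frac\mu{M-1}.$$

Define $Y=Z\mathbf 1_{\{Z>M\}}+(\mathbb E_Q[V])^+$. Then
$$Y\ge0,\qquad\mathbb E_Q[Y]\le\frac{\mu M}{M-1},\qquad Z\le Y+(V-\mathbb E_Q[V]).$$
Let $V_i$ and $Y_i$ be the corresponding functions of $X_i$. By Chebyshev's inequality,
$$Q\Big(\sum_{i\le n}(V_i-\mathbb E_Q[V])>c\Big)\le\frac{(M+2)b}{c^2}\longrightarrow0.$$
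Together with (13), this gives
$$Q\Big(\sum_{i\le n}Y_i>b-2c\Big)\ge\beta-o(1).\tag{14}$$

Fix $\lambda\in(\kappa,\kappa_0)$. Eventually $n\,\mathbb E_Q[Y]\le\lambda(b-2c)$, so the variables
$$U_i=\frac{nY_i}{\lambda(b-2c)}$$
have means at most $1$. Since $\lambda<1$, eventually $\Delta:=n/\lambda-n\ge1$. By (12), the left side of (14) is at most $1-(1-\lambda/n)^n$. This tends to $1-e^{-\lambda}$, which is less than $\beta$ because $\lambda<\log\frac1{1-\beta}$. The contradiction with (14) completes the proof. ∎
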